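\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ke}{k_\epsilon}
\newcommand{\xd}{x^\dagger}

\title{Sharp complexity of inexact non stationary Tikhonov procedures\\ for nonlinear ill-posed problems, without rank assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the work that hybrid Lanczos--Tikhonov methods need to bring the gradient of a nonzero-residual least-squares problem below $\epsilon$. For their elliptical trust-region method, Bellavia, Donatelli and Riccietti proved a bound of $O(\varsigma^{-2}\epsilon^{-2})$ iterations, assuming that the singular values of the Jacobian exceed $\varsigma>0$. We remove this assumption and show that the exact worst-case order is $\kappa\epsilon^{-2}$, where $\kappa\asymp\min\{\varsigma^{-2},\epsilon^{-2}\}$. With $\ell\ge2$ Lanczos steps, a new radius rule lowers the order to $\kappa^{1-3^{1-\ell}}\epsilon^{-2}$, and no choice of radii does better. A damped spherical step removes $\kappa$ altogether. Under the local nonlinearity condition used by the same authors, this step meets the discrepancy principle at noise level $\delta$ within $O(\log(1/\delta))$ iterations and $O(\delta^{-1/2})$ Jacobian--vector products, instead of $O(\delta^{-2})$. The constants depend on neither dimension nor conditioning, and the product count is optimal among Krylov methods.
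\end{abstract}

\section{Introduction}
Given a continuously differentiable map $F:\R^n\to\R^m$ with Jacobian $J$, consider
\begin{equation}\label{problem}
\min_x f(x)=\tfrac12\|F(x)-y\|^2 ,
\end{equation}
and let $\xd$ be a solution. The residual at $\xd$ need not vanish. Only data $y^\delta$ with $\|y-y^\delta\|\le\delta$ are available, so an algorithm works with
\[
f_\delta(x)=\tfrac12\|F(x)-y^\delta\|^2 .
\]
It stops when $\|\nabla f_\delta\|\le\epsilon$. A tolerance $\epsilon$ proportional to $\delta$ gives a discrepancy principle.

For this problem Bellavia and Riccietti \cite{BR} introduced an elliptical trust-region method, and Bellavia, Donatelli and Riccietti \cite{BDR} made it suitable for large $n$ by a Lanczos projection. The complexity theorem \cite[Theorem 5.1]{BDR} assumes that $J$ has full rank, with singular values above some $\varsigma>0$. Its proof gives $O(\varsigma^{-2}\epsilon^{-2})$ iterations.\footnote{The bound $\varsigma$ is stated there for the $\ell_k$-th singular value and the Lipschitz condition for $\nabla f$. The proof uses them for the smallest singular value, through Lemma 4.4, and for $\nabla f_\delta$. We read the hypotheses in this way.} When \eqref{problem} discretizes an ill-posed problem, $\varsigma$ tends to zero under refinement and the bound degenerates.

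For spherical Levenberg--Marquardt methods, the order $\epsilon^{-2}$ is known without rank assumptions \cite{UY,MOT}. Yudin and Gasnikov \cite{YG} give a lower bound of that order for Gauss--Newton-type methods, in a scaled stationarity measure. Logarithmic stopping indices are known for ill-posed equations with attainable data \cite{Jin,KP}. For nonzero residuals, fast local convergence has been proved under an error bound, whose constant takes the place of $\varsigma$ \cite{BGS,FBGB}. These results cover neither the elliptical step nor the local regime with nonzero residual and no error bound.

In this paper we treat both. With $\alpha_\ell=1-3^{1-\ell}$, Theorem \ref{main} gives the following iteration counts.
\begin{center}
\begin{tabular}{l|c|c}
 & singular values $\ge\varsigma$ & no rank assumption\\ \hline
Algorithm \ref{alg1} (the method in \cite{BDR}) & $\varsigma^{-2}\epsilon^{-2}$, as in \cite{BDR} & $\epsilon^{-4}$\\
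Algorithm \ref{alg2} (new radius, $\ell$ Lanczos steps) & $\varsigma^{-2\alpha_\ell}\epsilon^{-2}$ & $\epsilon^{-2-2\alpha_\ell}$\\
Algorithm \ref{alg3} (damped spherical step) & $\epsilon^{-2}$ & $\epsilon^{-2}$
\end{tabular}
\end{center}
Theorem \ref{lower} shows that the first row is sharp and that, for $\ell\ge2$, no radius rule improves the second. The best exponents of the elliptical step are thus $10/3$, $34/9$, $106/27,\dots$ for $\ell=2,3,4,\dots$. In the worst case, a larger Lanczos space is a disadvantage.

The third row has the familiar order. The new property of Algorithm \ref{alg3} is local. We prove that the nonlinearity condition of \cite{BR,BDR} traps $f$ between two Gauss--Newton models with rescaled curvature. As a result, Algorithm \ref{alg3} stops after $O(\log(1/\epsilon))$ iterations and $O(\epsilon^{-1/2})$ products, down to the noise level and uniformly in the conditioning (Theorem \ref{local}). Under the same hypotheses, the method in \cite{BDR} can need $\Omega(\epsilon^{-2})$ iterations.

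Section \ref{prelim} recalls the method in \cite{BDR} and writes its step in spectral form. Sections \ref{radius} and \ref{damped} present the new radius rule and the damped step. Section \ref{complexity} contains the global upper and lower bounds, and Section \ref{regular} the local analysis with noisy data.

\paragraph{Notations}
Norms are Euclidean and arithmetic is exact. The iterates are $x_k$, also for noisy data, and
\[
J_k=J(x_k),\qquad B_k=J_k^TJ_k,\qquad g_k=\nabla f_\delta(x_k).
\]
The first index with $\|g_k\|\le\epsilon$ is $\ke$, and we assume $\|g_0\|>\epsilon>0$. The first two canonical vectors are $\mathbf e_1,\mathbf e_2$.

\section{Preliminaries}\label{prelim}
\subsection{The method in \cite{BDR}}
At iteration $k$, one performs $\ell_k\ge1$ steps of Lanczos bidiagonalization of $J_k$, starting from $g_k$. Each step costs one product with $J_k$ and one with $J_k^T$. The output is a bidiagonal matrix $T$ and a matrix $Q$ whose orthonormal columns span
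\[
\mathcal K_{\ell_k}(B_k,g_k)=\operatorname{span}\{g_k,B_kg_k,\dots,B_k^{\ell_k-1}g_k\},
\]
with $M:=T^TT=Q^TB_kQ$. We stop the process early if this space becomes invariant, since further vectors would not change the steps $p(\lambda)$ below. The space lies in the range of $J_k^T$, so $M$ is positive definite whatever the rank of $J_k$.

Put $\hat g=Q^Tg_k$ and $\tilde s_k=QM^{1/2}\hat g$. For a radius $\Delta>0$, the minimizer of $\frac12w^TM^2w+w^TM^{1/2}\hat g$ on $\|w\|\le\Delta$ and the associated step are
\begin{equation}\label{step}
w(\lambda)=-(M^2+\lambda I)^{-1}M^{1/2}\hat g,\qquad p(\lambda)=QM^{1/2}w(\lambda),
\end{equation}
where $\lambda\ge0$ and $\lambda(\Delta-\|w(\lambda)\|)=0$. In terms of $p=p(\lambda)$, the ratio test of \cite{BDR} reads
\begin{equation}\label{test}
f_\delta(x_k)-f_\delta(x_k+p)\ge\eta\left(-g_k^Tp-\tfrac12p^TB_kp\right).
\end{equation}

\begin{algo}[{$k$-th iteration of \cite[Algorithm 3]{BDR}}]\label{alg1}
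Let $\eta,\gamma,q\in(0,1)$ and $0<C_{\min}<C_{\max}$, with $C_{\min}$ small enough for Step 2 to be possible.
\begin{enumerate}
\item Choose $\ell_k$ and compute $Q$ and $M$.
\item Choose $\Delta$ with $C_{\min}\le\Delta/\|\tilde s_k\|\le\min\{C_{\max},(1-q)/\|M\|^2\}$.
\item Replace $\Delta$ by $\gamma\Delta$ until the step \eqref{step} satisfies \eqref{test}. Set $x_{k+1}=x_k+p(\lambda)$.
\end{enumerate}
\end{algo}

The case $\ell_k=n$ is the method in \cite{BR}. The upper bound on $\Delta$ enforces the \emph{projected $q$-condition}
\begin{equation}\label{qcond}
\|Q^T(B_kp+g_k)\|\ge q\|g_k\|.
\end{equation}

\subsection{Spectral form of the step}
The global analysis needs only the following hypothesis.

\begin{assumption}\label{ass1}
On an open set containing $\mathcal L=\{x:f_\delta(x)\le f_\delta(x_0)\}$, we have $\|J\|\le K$, and $\nabla f_\delta$ is Lipschitz continuous with constant $L$. Without loss of generality, $L\ge K^2$.
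\end{assumption}

Let $\varsigma\ge0$ be any lower bound for the nonzero singular values of the matrices $J_k$. The value $\varsigma=0$ is allowed, with $L/0=\infty$. Define
\[
\kappa=\min\left\{\frac{L}{\varsigma^2},\frac{2Lf_\delta(x_0)}{\epsilon^2}\right\},\qquad
N_\epsilon=\frac{L\,(f_\delta(x_0)-\inf f_\delta)}{\epsilon^2},\qquad c=1-\eta .
\]

\begin{lemma}\label{descent}
Let Assumption \ref{ass1} hold and $x\in\mathcal L$. If $\nabla f_\delta(x)^Tp+\frac L2\|p\|^2\le0$, then this quantity is an upper bound for $f_\delta(x+p)-f_\delta(x)$.
\end{lemma}
\begin{proof}
Let $s^*$ be the largest $s\in[0,1]$ with $[x,x+sp]\subset\mathcal L$. If $s\le1$ and this segment lies in the open set of Assumption \ref{ass1}, then
\[
f_\delta(x+sp)-f_\delta(x)\le s\nabla f_\delta(x)^Tp+\tfrac L2s^2\|p\|^2\le0.
\]
Openness therefore forces $s^*=1$.
\end{proof}

Let $s_j\in(0,1]$ be the eigenvalues of $M/L$. Let $\mu_j$ be the squared coordinates of $\hat g/\|g_k\|$ in a corresponding orthonormal eigenbasis, so that $\sum_j\mu_j=1$. With $\nu=\lambda/L^2$, set
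\begin{equation}\label{GH}
\phi_j=\frac{s_j}{s_j^2+\nu},\qquad G(\nu)=\sum_j\mu_j\phi_j,\qquad H(\nu)=\sum_j\mu_j\phi_j^2 .
\end{equation}
Then
\begin{equation}\label{gp}
-g_k^Tp(\lambda)=\frac{\|g_k\|^2}{L}G(\nu),\qquad \|p(\lambda)\|^2=\frac{\|g_k\|^2}{L^2}H(\nu).
\end{equation}
The function $G$ is decreasing, and $G(\nu)\le2G(2\nu)$. We call $\nu$ \emph{safe} if $H(\nu)\le2cG(\nu)$.

\begin{lemma}\label{basic}
Let Assumption \ref{ass1} hold, $x_k\in\mathcal L$ and $\|g_k\|>\epsilon$.
\begin{enumerate}
\item[(i)] We have $1\le\sum_j\mu_j/s_j\le\kappa$ and $G(\nu)\ge1/(1+\kappa\nu)$.
\item[(ii)] A step \eqref{step} that satisfies \eqref{test} reduces $f_\delta$ by at least $\eta\|g_k\|^2G(\nu)/(2L)$.
\item[(iii)] If $\nu$ is safe, then \eqref{test} holds. Every $\nu\ge1/(2c)$ is safe.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\sum_j\mu_j/s_j=L\hat g^TM^{-1}\hat g/\|g_k\|^2$. The number $\hat g^TM^{-1}\hat g$ is the squared norm of the orthogonal projection of $F(x_k)-y^\delta$ onto the range of $J_kQ$. It is thus at most $2f_\delta(x_0)$. Moreover $\varsigma^2/L\le s_j\le1$, because the range of $Q$ lies in that of $J_k^T$. This proves the first claim. By the Cauchy--Schwarz inequality,
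\[
1\le G(\nu)\sum_j\mu_j(s_j+\nu/s_j)\le G(\nu)(1+\kappa\nu).
\]
(ii) Since $s_j\phi_j\le1$, we have $p^TB_kp\le-g_k^Tp$. Now use \eqref{test} and \eqref{gp}.

(iii) For safe $\nu$, \eqref{gp} gives $g_k^Tp+\frac L2\|p\|^2\le\eta g_k^Tp$, and Lemma \ref{descent} yields \eqref{test}. Finally, $\phi_j\le1/\nu$ implies $H\le G/\nu$.
\end{proof}

\section{Choice of the trust-region radius}\label{radius}
For $p=p(\lambda)$, the square of the left side of \eqref{qcond} is $\|g_k\|^2\sum_j\mu_j\nu^2/(s_j^2+\nu)^2$. It increases from $0$ to $\|g_k\|^2$. Hence equality holds in \eqref{qcond} at a unique $\lambda^q=L^2\nu^q>0$, and \eqref{qcond} holds for $\lambda\ge\lambda^q$, as observed in \cite[Lemma 4.1]{BDR}. We start from the largest radius that \eqref{qcond} allows. This initial choice is the analogue of Hanke's rule \cite{Hanke}.

\begin{algo}[$k$-th iteration with the new radius]\label{alg2}
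Let $\eta,q\in(0,1)$.
\begin{enumerate}
\item Choose $\ell_k$ and compute $Q$, $M$ and $\lambda^q$.
\item For $i=0,1,\dots$, try the radius $\|w(2^i\lambda^q)\|$ until $p(2^i\lambda^q)$ satisfies \eqref{test}. Set $x_{k+1}=x_k+p(2^i\lambda^q)$.
\end{enumerate}
\end{algo}

All trials share one bidiagonalization. The accepted step has the form \eqref{step} and satisfies \eqref{qcond}. These are the only properties of the step used in the error analysis of \cite[Section 6]{BDR}.

\begin{lemma}\label{start}
Under the hypotheses of Lemma \ref{basic}, $G(\nu^q)\ge(1-q^2)/2$, and Algorithm \ref{alg2} makes $O(1+\log\kappa)$ trials at iteration $k$.
\end{lemma}
\begin{proof}
At $\nu=\nu^q$ we have $q^2=\sum_j\mu_j(1-s_j\phi_j)^2\ge1-2G(\nu)$. Also
\[
q^2\le\sum_j\frac{\mu_j\nu}{s_j^2+\nu}\le\frac{\sqrt\nu}{2}\sum_j\frac{\mu_j}{s_j}\le\frac{\kappa\sqrt\nu}{2}.
\]
So $\nu^q\ge4q^4/\kappa^2$, and the doubling ends at the latest when $\nu\ge1/(2c)$.
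\end{proof}

The next lemma is the source of the exponent $\alpha_\ell$. As $\nu$ decreases through unsafe values, each eigenvalue of $M$ can at most cube the bound on $\kappa G$, and only $\ell-1$ eigenvalues take part.

\begin{lemma}\label{key}
Under the hypotheses of Lemma \ref{basic}, let $\ell_k\le\ell$ and $\beta=\frac12\min\{c,1-q^2\}$. The value $\nu$ accepted by Algorithm \ref{alg2} satisfies
\[
G(\nu)\ge\frac{\beta c^2}{18}\,\kappa^{-\alpha_\ell}.
\]
\end{lemma}
\begin{proof}
Let $\nu_*$ be the first safe point of the grid $\{2^i\nu^q\}_{i\ge0}$. The accepted value is at most $\nu_*$, so it suffices to bound $G(\nu_*)$ from below. We may assume $G(\nu_*)<\beta/2$. By Lemma \ref{start}, there is a largest grid point $\hat\nu<\nu_*$ with $G(\hat\nu)\ge\beta/2$. It satisfies $G(\hat\nu)\le2G(2\hat\nu)<\beta\le1/2$. Put $X=\kappa G$. Lemma \ref{basic}(i) gives
\begin{equation}\label{invnu}
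1/\nu\le2X(\nu)\qquad\text{for }\nu\ge\hat\nu .
\end{equation}

Call an index $j$ \emph{active} at $\nu$ if $s_j>c\nu$. Let $\iota(\nu)$ be the number of active indices, and let
\[
Y(\nu)=\frac\kappa c\sum_{j\text{ active}}\frac{\mu_j}{s_j^2}.
\]
We need four facts, in which $\nu\in[\hat\nu,\nu_*]$.

(a) \emph{$\iota(\hat\nu)\le\ell-1$.} An active index has $\phi_j\ge1/(1+1/c)\ge c/2$, whereas $G(\hat\nu)<c/2$. So some index is inactive at $\hat\nu$.

(b) \emph{If $\nu$ is not safe, then $c<X(\nu)<Y(\nu)$.} Inactive indices have $\phi_j\le c$, and always $\phi_j\le1/s_j$. Thus $2cG<H\le cG+cY/\kappa$, which gives $X<Y$. Since $\nu<1/(2c)$, \eqref{invnu} gives $X>c$.

(c) \emph{$Y(\nu/2)\le Y(\nu)+48c^{-4}X(\nu)^3$.} The indices that are active at $\nu/2$ but not at $\nu$ have $s_j>c\nu/2$, so $\phi_j\ge c/3$ at $\nu$. Their total weight is therefore at most $3G(\nu)/c$. They add at most $12X(\nu)/(c^4\nu^2)$ to $Y$, and \eqref{invnu} applies.

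(d) \emph{$Y(\nu_*)\le32c^{-4}X(\nu_*)^3$.} For an index active at $\nu_*$ we have $c^2\nu_*<1$, and hence
\[
1/s_j=\phi_j(1+\nu_*/s_j^2)\le2\phi_j/(c^2\nu_*).
\]
Since $\nu_*$ is safe, $Y(\nu_*)\le4\kappa H(\nu_*)/(c^5\nu_*^2)\le8X(\nu_*)/(c^4\nu_*^2)$. Use \eqref{invnu} again.

Let $C_0=9/c^2$ and $\xi=C_0X(\nu_*)$. By (c) and (d), $C_0Y(\nu_*/2)\le\xi^3$. The grid point $\nu_*/2$ is not safe, so (b) gives $\xi>1$ and $\iota(\nu_*/2)\ge1$. At any grid point $\nu\in[\hat\nu,\nu_*/2]$, (b) and (c) give $Y(\nu/2)\le49c^{-4}Y(\nu)^3$, and thus
\[
C_0Y(\nu/2)\le(C_0Y(\nu))^3 .
\]
Moreover $Y(\nu/2)=Y(\nu)$ unless $\iota(\nu/2)>\iota(\nu)$. By downward induction, $C_0Y(\nu)\le\xi^{3^{\iota(\nu)}}$ at all these grid points. At $\hat\nu$, facts (a) and (b) yield $C_0\kappa\beta/2\le\xi^{3^{\ell-1}}$. Therefore $\xi\ge(\beta/2)\kappa^{3^{1-\ell}}$. Dividing by $C_0\kappa$ proves the claim.
\end{proof}

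\section{A damped Lanczos hybrid approach}\label{damped}
The filter $s/(s^2+\nu)$ vanishes at $s=0$, and this causes the dependence on $\kappa$. We now replace it by the ordinary Tikhonov filter and damp the step. The linear system is solved by the minimal residual method. This is LSMR \cite{FS}, which runs on a Lanczos bidiagonalization at the same cost in products.

\begin{algo}[$k$-th iteration of the damped method]\label{alg3}
Let $q\in(0,1)$, $\theta=(1-q)/2$, $\bar\gamma=1-\theta/4$ and $\lambda_0=K^2$.
\begin{enumerate}
\item Put $A_k=B_k+\lambda_kI$ and choose $\ell_k\ge1$. Let $d_k$ minimize $\|A_kd+g_k\|$ over $\mathcal K_{\ell_k}(B_k,g_k)$. Set $p_k=\theta d_k$ and $P_k=-g_k^Tp_k$.
\item If $f_\delta(x_k+p_k)\le f_\delta(x_k)-P_k/2$, the iteration is \emph{successful}: set $x_{k+1}=x_k+p_k$ and $\lambda_{k+1}=\bar\gamma\lambda_k$. Otherwise set $x_{k+1}=x_k$ and $\lambda_{k+1}=2\lambda_k$.
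\end{enumerate}
\end{algo}

The following estimates come from the classical relation between minimal residual and conjugate gradient iterates.

\begin{lemma}\label{minres}
For every $\ell_k\ge1$, we have $P_k\ge p_k^TA_kp_k/\theta$ and $P_k\ge\theta\|g_k\|^2/\|A_k\|$.
\end{lemma}
\begin{proof}
Drop the index $k$. Both claims are clear if $Ad=-g$. Otherwise, let $d^{(0)}=0,\dots,d^{(\ell)}$ be the conjugate gradient iterates for this system. Their residuals $r^{(j)}$ are nonzero and mutually orthogonal. Hence their affine hull is $\mathcal K_\ell(B,g)$, and $d$ is their convex combination with weights proportional to $\|r^{(j)}\|^{-2}$.

Each iterate satisfies $-g^Td^{(j)}=(d^{(j)})^TAd^{(j)}$, so convexity gives $-g^Td\ge d^TAd$. The numbers $-g^Td^{(j)}$ are nondecreasing in $j$. Their weighted mean $-g^Td$ is therefore at least its value for $\ell=1$, which is $\|g\|^2g^TAg/\|Ag\|^2\ge\|g\|^2/\|A\|$.
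\end{proof}

\section{Theoretical analysis: convergence and complexity}\label{complexity}
\subsection{Upper bounds}
Since $\kappa\le L/\varsigma^2$, part (i) of the next theorem contains \cite[Theorem 5.1]{BDR}.

\begin{theorem}\label{main}
Let Assumption \ref{ass1} hold, with no condition on the rank of $J$.
\begin{enumerate}
\item[(i)] For any choice of the $\ell_k$, Algorithm \ref{alg1} satisfies
\[
\ke\le\frac{2(1+\bar\nu)}{\eta}\,\kappa N_\epsilon,\qquad
\bar\nu=\max\left\{\frac1{C_{\min}L^2},\ \frac1\gamma\Big(1+\frac1{2c}\Big)\right\}.
\]
\item[(ii)] If $\ell_k\le\ell$ for all $k$, Algorithm \ref{alg2} satisfies
\[
\ke\le\frac{36}{\eta\beta c^2}\,\kappa^{1-3^{1-\ell}}N_\epsilon .
\]
\item[(iii)] For any choice of the $\ell_k$, Algorithm \ref{alg3} satisfies $\ke\le8N_\epsilon/\theta+\log_2(L/K^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
All three methods are monotone, and the total decrease of $f_\delta$ is at most $\epsilon^2N_\epsilon/L$. Consider an iteration with $\|g_k\|>\epsilon$.

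(i) By \eqref{step} and complementarity, a radius $\Delta$ and its multiplier satisfy
\[
\lambda\le\|\tilde s_k\|/\Delta\le L^2+\lambda .
\]
By Lemma \ref{basic}(iii), a rejected radius therefore has $\|\tilde s_k\|/\Delta\le L^2(1+1/(2c))$. The first radius has $\|\tilde s_k\|/\Delta\le1/C_{\min}$. So the loop ends, with $\nu\le\bar\nu$. By Lemma \ref{basic}(i) and (ii), the decrease is at least $\eta\epsilon^2/(2L\kappa(1+\bar\nu))$.

(ii) By Lemmas \ref{basic}(ii) and \ref{key}, the decrease is at least $\eta\beta c^2\kappa^{-\alpha_\ell}\epsilon^2/(36L)$.

(iii) Lemma \ref{minres} gives $\|p_k\|^2\le\theta P_k/\lambda_k$. By Lemma \ref{descent}, the iteration is successful whenever $\lambda_k\ge\theta L$. Hence $\lambda_k\le L$ for all $k$, and a successful iteration decreases $f_\delta$ by at least $\theta\epsilon^2/(4L)$. The number $S$ of successes before $\ke$ is thus at most $4N_\epsilon/\theta$. Since $\bar\gamma\ge1/2$ and $\lambda_k\le L$, there are at most $S+\log_2(L/K^2)$ failures.
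\end{proof}

\begin{corollary}
Under Assumption \ref{ass1}, each of the three methods, run without a stopping test, either reaches a stationary point or satisfies $\lim_{k\to\infty}g_k=0$.
\end{corollary}
\begin{proof}
For each $\epsilon$, the preceding proof bounds the number of all accepted steps with $\|g_k\|>\epsilon$. Each is preceded by finitely many rejections.
\end{proof}

\subsection{Lower bounds}
The methods see $F$ only through $f$ and $J^TJ$. We first show that these can be prescribed almost independently. We use Nash's theorem \cite{Nash} in this form: every $C^\infty$ field of symmetric positive definite matrices on $\R^n$ equals $D\psi^TD\psi$ for some $N$ and some $C^\infty$ map $\psi:\R^n\to\R^N$.

\begin{lemma}\label{realize}
Let $f>0$ be a $C^\infty$ function on $\R^n$, and let $B$ be a $C^\infty$ field of symmetric positive definite matrices with $\nabla f^TB^{-1}\nabla f<2f$. Then there is a $C^\infty$ map $F:\R^n\to\R^m$, for some $m\ge n$, with $\frac12\|F\|^2=f$ and $J^TJ=B$.
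\end{lemma}
\begin{proof}
Let $\varrho=\sqrt{2f}$. By hypothesis, $(B-\nabla\varrho\nabla\varrho^T)/\varrho^2$ is positive definite, so it equals some $D\psi^TD\psi$. The map
\[
\Theta(z)=N^{-1/2}\big(\cos(\sqrt Nz_i),\sin(\sqrt Nz_i)\big)_{i=1}^N
\]
satisfies $\|\Theta\|=1$, $\Theta^TD\Theta=0$ and $D\Theta^TD\Theta=I$. For $F=\varrho\,(\Theta\circ\psi)$ we obtain $J^TJ=\nabla\varrho\nabla\varrho^T+\varrho^2D\psi^TD\psi=B$.
\end{proof}

Next we build a spectrum for which Lemma \ref{key} is sharp. Fix $\ell\ge2$ and $0<a\le2^{-30}$. Put $\tau=a^{3^{1-\ell}}$, so that $a/\tau=a^{\alpha_\ell}\le2^{-20}$. Let
\[
s_j=2^{-j-8}\tau^{3^{j-1}}\qquad(j\ge1).
\]
This sequence decreases, and $s_1>a>s_\ell$. Let $j_0\le\ell-1$ be the last index with $s_j>a$. We use the eigenvalues $s_0=a,s_1,\dots,s_{j_0}$ with the weights
\[
\mu_j=2^{-j-1}a/s_j\quad(1\le j\le j_0),\qquad \mu_0=1-\sum_{j=1}^{j_0}\mu_j\ge\tfrac12 .
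\]
In particular $\mu_1=2^7a/\tau\le2^{-13}$.

\begin{lemma}\label{spectrum}
Define $G$ and $H$ by \eqref{GH} for this spectrum. If $\nu\ge0$ and $H(\nu)\le8G(\nu)$, then $G(\nu)\le2^{18}a^{\alpha_\ell}\le1/4$ and $\mu_1\phi_1\ge G(\nu)/12$.
\end{lemma}
\begin{proof}
From $G^2\le H$ we get $G\le8$. Since $G\ge a/(2(a^2+\nu))$, it follows that $\nu\ge a/32$. Also $\sum_j\mu_js_j\le3a/2$, so $G\le3a/(2\nu)$.

For $j\ge1$ let $\nu_j=2^{-j-7}s_j$. These numbers decrease to zero, and $\nu_{j+1}=2^{j+7}s_j^3$. Suppose that $\nu_{j+1}\le\nu\le\nu_j$. Then $s_j\ge2^8\nu>a$, so $j\le j_0$. Both $s_j^4$ and $\nu^2$ are at most $2^{-j-7}s_j\nu$, which gives the contradiction
\[
H\ge\frac{2^{-j-1}as_j}{(s_j^2+\nu)^2}\ge\frac{16a}{\nu}>8G .
\]
Hence $\nu>\nu_1=2^{-17}\tau\ge s_1^2$. It follows that $G\le2^{18}a/\tau$ and $\mu_1\phi_1\ge a/(8\nu)\ge G/12$.
\end{proof}

\begin{theorem}\label{lower}
Let $\eta\in(0,1)$ and $1000\,\epsilon^2/\eta\le a\le2^{-30}$. For each statement below there is a $C^\infty$ problem with nonzero residual that satisfies Assumption \ref{ass1}, with $\delta=0$, $K=L=1$, $f(x_0)\le4$ and $J^TJ\succeq aI$, on which the statement holds. With $\varsigma^2=a$, these problems have $\kappa=1/a$.
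\begin{enumerate}
\item[(i)] Algorithm \ref{alg1} needs $\ke\ge\kappa\epsilon^{-2}/(4C_{\max})$.
\item[(ii)] For a given $\ell\ge2$, every sequence of steps \eqref{step} with $\ell_k\ge\ell$ that satisfy \eqref{test} needs
\[
\ke\ge2^{-28}\eta\,\kappa^{1-3^{1-\ell}}\epsilon^{-2},
\]
however the radii are chosen.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $y=0$, $b=2\epsilon$ and $\Gamma=50/\eta$, so that $5\Gamma b^2\le a$. Let $h\ge1$ be a nonincreasing $C^\infty$ function with $0\le h''\le1$, such that $h(t)=3-bt$ for $t\le1/b$ and $h$ is constant for large $t$.

(i) Apply Lemma \ref{realize} with $n=1$, $f=h$ and $B=a$, and start from $0$. By convexity, a step decreases $f$ by at most $-g_k^Tp\le\Delta\|\tilde s_k\|\le C_{\max}ab^2$. The gradient has modulus $b>\epsilon$ until $f$ has decreased by $1$.

(ii) \emph{The problem.} Write $x=(t,u)\in\R\times\R^{2^{\ell-1}}$ and $r=\|u\|$, and let $f(x)=h(t)+r^2/2$. The matrices
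\[
E_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}\otimes I_2^{\otimes(\ell-1-j)},\qquad1\le j\le\ell-1,
\]
are orthogonal, skew-symmetric and pairwise anticommuting. Hence $u,E_1u,\dots,E_{\ell-1}u$ are mutually orthogonal. Put $\sigma=24\sqrt{\mu_1(1-\mu_1)}\le1/2$. For $r>b/2$, let $U$ be the matrix with the $j_0+1$ orthonormal columns
\[
\frac{(-b,u)}{\sqrt{b^2+r^2}},\qquad
\sqrt{1-\frac{\sigma^2b^2}{r^2}}\,\frac{(0,E_1u)}{r}-\frac{\sigma b}{r}\,\frac{(r,bu/r)}{\sqrt{b^2+r^2}},\qquad
\frac{(0,E_ju)}{r}\quad(2\le j\le j_0).
\]
Its first row is $-b(\mathbf e_1+\sigma\mathbf e_2)^T/\sqrt{b^2+r^2}$.

Choose an orthonormal basis $v_0,\dots,v_{j_0}$ of $\R^{j_0+1}$ with $\mathbf e_1^Tv_j=\sqrt{\mu_j}$. After an orthogonal transformation that fixes $\mathbf e_1$, we may assume $v_1=\sqrt{\mu_1}\,\mathbf e_1+\sqrt{1-\mu_1}\,\mathbf e_2$. Set $\Sigma=\sum_js_jv_jv_j^T$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[b,\sqrt\Gamma b]$, and compactly supported in $(b/2,2\sqrt\Gamma b)$. Define
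\[
B=I+\chi(r)\,U(\Sigma-I)U^T .
\]
This field is smooth, and $aI\preceq B\preceq I$. On the support of $\chi$ we have $\nabla f^TB^{-1}\nabla f\le(1+4\Gamma)b^2/a\le1<2f$. Elsewhere this quantity is at most $b^2+r^2<2f$. Lemma \ref{realize} now provides $F$. We start from $t=0$ and $r=b$.

\emph{One step.} Suppose that $t\le1/b$ and $b^2\le r^2\le\Gamma b^2$. Then $g=(-b,u)=\|g\|U\mathbf e_1$. The Krylov space is the range of $U$, which is invariant and has dimension $j_0+1\le\ell$. So the spectrum in \eqref{GH} is that of Lemma \ref{spectrum}, and
\[
p=(p_t,p_u)=-\|g\|\,U\Sigma(\Sigma^2+\nu I)^{-1}\mathbf e_1 .
\]
From $v_1^T\Sigma(\Sigma^2+\nu I)^{-1}\mathbf e_1=\sqrt{\mu_1}\,\phi_1$ and the first row of $U$, we get
\begin{equation}\label{pt}
p_t=b\,\big(G+24\mu_1(\phi_1-G)\big),\qquad
p_t^2\le\frac{b^2(1+\sigma^2)}{b^2+r^2}\|p\|^2\le\tfrac58\|p\|^2 .
\end{equation}
Let $r_+=\|u+p_u\|$. Convexity of $h$ gives
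\begin{equation}\label{conv}
f(x+p)-f(x)\ge-bp_t+\tfrac12(r_+^2-r^2)=g^Tp+\tfrac12\|p_u\|^2\ge\|g\|^2\big(\tfrac3{16}H-G\big).
\end{equation}
An accepted step therefore has $H\le8G$. By Lemma \ref{spectrum}, \eqref{pt} and $\mu_1\le1/24$,
\[
2Gb\le p_t\le25Gb .
\]
The lower bound gives $u^Tp_u=g^Tp+bp_t\ge G(b^2-r^2)$, so that
\[
r_+^2\ge(1-2G)r^2+2Gb^2\ge b^2 .
\]
The upper bound, \eqref{conv} and Lemma \ref{basic}(ii) give
\[
r_+^2\le(1-\eta G)r^2+50Gb^2\le\Gamma b^2 .
\]
Finally, by \eqref{conv}, the step decreases $f$ by at most
\[
G\|g\|^2\le2^{18}a^{\alpha_\ell}\cdot2\Gamma b^2\le2^{27}a^{\alpha_\ell}\epsilon^2/\eta .
\]

\emph{Conclusion.} If $f\ge5/2$ and $r^2\le\Gamma b^2$, then $h(t)>2$ and so $t<1/b$. By induction, the one-step analysis applies, with $\|g_k\|>\epsilon$, as long as $f(x_k)\ge5/2$. Since $f(x_0)\ge3$, the bound follows.
\end{proof}

\begin{remark}
The choice $a=1000\epsilon^2/\eta$ shows that the orders $\epsilon^{-4}$ and $\epsilon^{-4+2\cdot3^{1-\ell}}$ are attained. If $3^{\ell-1}\ge\log\kappa$, then $\kappa^{\alpha_\ell}\ge\kappa/\mathrm e$. Hence the exact step of \cite{BR} needs $\Omega(\epsilon^{-4})$ iterations in the worst case under every radius rule. The examples depend on $\epsilon$. We claim no uniform Lipschitz bound for their Jacobians, and neither \cite[Theorem 5.1]{BDR} nor Assumption \ref{ass1} requires one.
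\end{remark}

\section{Theoretical analysis: regularizing properties}\label{regular}
We now study Algorithm \ref{alg3} near $\xd$, with noisy data. Assumption \ref{ass1} is replaced by the following one.

\begin{assumption}\label{ass2}
For all $x,\tilde x$ in the closed ball of radius $\rho$ around $\xd$, we have $\|J(x)\|\le K$ and
\[
\|\nabla f(\tilde x)-\nabla f(x)-J(x)^TJ(x)(\tilde x-x)\|\le q\,\|\nabla f(\tilde x)-\nabla f(x)\| .
\]
\end{assumption}

Any $q\in(0,1)$ is allowed. In \cite[Assumption 6.1]{BDR}, which comes from \cite{BR}, the factor on the right is $c_0\|\tilde x-x\|+\sigma_0$ with $\sigma_0<q$. That condition implies ours on a small enough ball.

Write $v=\nabla f(\tilde x)-\nabla f(x)$ and $w=J(x)^TJ(x)(\tilde x-x)$. Completing the square in $\|v-w\|^2\le q^2\|v\|^2$ gives
\begin{equation}\label{ball}
\Big\|v-\frac{w}{1-q^2}\Big\|\le\frac{q\|w\|}{1-q^2},
\end{equation}
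and consequently
\begin{equation}\label{vw}
\|v\|\le\frac{\|w\|}{1-q},\qquad\frac{\|w\|^2}{1+q}\le v^Tw\le\frac{\|w\|^2}{1-q}.
\end{equation}
The next lemma turns this information on gradients into bounds on
\[
\mathcal E(x,p)=f(x+p)-f(x)-\nabla f(x)^Tp .
\]

\begin{lemma}\label{sandwich}
Let Assumption \ref{ass2} hold. If $\|x-\xd\|+\|p\|\le\rho$, then
\begin{equation}\label{twosided}
\frac{\|J(x)p\|^2}{2(1+q)}\le\mathcal E(x,p)\le\frac{\|J(x)p\|^2}{2(1-q)} .
\end{equation}
If $\|x-\xd\|+2\|p\|\le\rho$, then also
\begin{equation}\label{Fdiff}
\|F(x+p)-F(x)-J(x)p\|\le3(1-q)^{-1/2}\|J(x)p\| .
\end{equation}
\end{lemma}
\begin{proof}
Let $B=J(x)^TJ(x)$ and $z(s)=\exp(-sB)p$ for $s\ge0$. The path $x+z(s)$ stays in the ball. With $\tilde x=x+z(s)$ we have $w=Bz(s)$ and
\[
\frac{d}{ds}\mathcal E(x,z(s))=-v^Tw .
\]
The limit $z(\infty)$ lies in the kernel of $B$. By \eqref{vw}, $\nabla f$ is constant on $[x,x+z(\infty)]$, so $\mathcal E(x,z(\infty))=0$. Thus $\mathcal E(x,p)=\int_0^\infty v^Tw\,ds$. Since $\int_0^\infty\|w\|^2ds=\frac12p^TBp$, \eqref{twosided} follows from \eqref{vw}.

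Now let $z=sp$ with $0<s\le1$. Then
\[
\mathcal E(x+z,z)+\mathcal E(x+z,-z)=\mathcal E(x,2z)-2\mathcal E(x,z)\le\mathcal E(x,2z).
\]
Applying \eqref{twosided} to both ends gives $\|J(x+sp)p\|\le2(1-q)^{-1/2}\|J(x)p\|$. Integration over $s$ yields \eqref{Fdiff}.
\end{proof}

Karimireddy, Stich and Jaggi \cite{KSJ} derived linear convergence of damped Newton methods from bounds of the type \eqref{twosided}, for convex functions with stable Hessians and exact gradients. We borrow their comparison of the step with a fraction of $\xd-x_k$. Here we must also control the noise, the distance to $\xd$ and the number of Lanczos steps.

\begin{theorem}\label{local}
Let Assumption \ref{ass2} hold, and suppose that
\[
R:=\|x_0-\xd\|\le\theta^2\rho/23,\qquad\bar\tau\ge160/\theta^3,\qquad\epsilon\ge\bar\tau K\delta .
\]
In Algorithm \ref{alg3}, let $\ell_k$ be the least dimension for which $\|A_kd_k+g_k\|\le\epsilon/\bar\tau$. Then every iteration before $\ke$ is successful, $\|x_k-\xd\|\le2R/\theta$ for all $k\le\ke$, and
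\[
\ke\le1+\frac4\theta\log\frac{20K^2R}{\theta^3\epsilon},\qquad
\sum_{k<\ke}\ell_k\le C\sqrt{\frac{K^2R}{\epsilon}} ,
\]
where $C$ depends only on $q$ and $\bar\tau$.
\end{theorem}
\begin{proof}
Recall that $1-q=2\theta$ and $\theta<1/2$. Put $W=R/\theta$, $\Lambda=10W/\theta^2$, and
\[
e_k=\xd-x_k,\quad D_k=f(x_k)-f(\xd),\quad
V_k=\Big(\|e_k\|^2+\frac{4\bar\gamma D_k}{\lambda_k}\Big)^{1/2},\quad
z_k=\frac{2\epsilon}{\bar\tau\lambda_k}.
\]
We prove by induction on $k\le\ke$ that all earlier iterations are successful and that
\begin{equation}\label{ind}
V_k\le W+\sum_{j<k}z_j\le2W,\qquad\|\nabla f(x_k)\|\le\Lambda\lambda_k .
\end{equation}
For $k=0$, apply \eqref{twosided} and \eqref{vw} at $\xd$. They give $V_0^2\le R^2(1+1/\theta)\le W^2$ and $\|\nabla f(x_0)\|\le\lambda_0W/2$.

Assume the claim at some $k<\ke$. Write $\bar g=\nabla f(x_k)$, and drop the index $k$ from $J,A,p,P,e,\lambda,z$. Since $\|g_k-\bar g\|\le K\delta\le\epsilon/\bar\tau\le\|g_k\|/2$, we have
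\begin{equation}\label{lam}
\epsilon<\|g_k\|\le2\Lambda\lambda,\qquad
\sum_{j\le k}z_j\le\frac{z}{1-\bar\gamma}\le\frac{16\Lambda}{\theta\bar\tau}\le W .
\end{equation}
Collect the noise and the Lanczos residual in one vector $\zeta$:
\begin{equation}\label{stepeq}
Ap=-\theta(\bar g+\zeta),\qquad\|\zeta\|\le2\epsilon/\bar\tau=\lambda z .
\end{equation}
Then $\|p\|\le\theta(\Lambda+W)\le11W/\theta$. Both $\|e\|+2\|p\|$ and $2\|e\|$ are thus at most $23W/\theta\le\rho$, which justifies the uses of Lemma \ref{sandwich} below.

\emph{The step is accepted.} Lemma \ref{minres} and $\lambda\le K^2$ give $\|Jp\|^2\le\theta P$ and $P\ge\theta\epsilon^2/(2K^2)\ge72\delta^2$. By Lemma \ref{sandwich},
\begin{align*}
f_\delta(x_k+p)-f_\delta(x_k)+P
&=\mathcal E(x_k,p)+(y-y^\delta)^T\big(F(x_k+p)-F(x_k)-Jp\big)\\
&\le P/4+3\delta\sqrt{P/2}\le P/2 .
\end{align*}

\emph{The error stays bounded.} By \eqref{twosided},
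\[
D_{k+1}\le D_k+\bar g^Tp+\frac{\|Jp\|^2}{4\theta},\qquad
\bar g^Te\le-D_k-\tfrac14\|Je\|^2 .
\]
By \eqref{stepeq},
\[
\bar g^Tp=\tfrac\theta2\,\bar g^Te-\frac{\|Jp\|^2+\lambda\|p\|^2}{\theta}
+\tfrac12(Jp)^TJe+\tfrac\lambda2\,p^Te-\zeta^T\big(p-\tfrac\theta2e\big).
\]
Combine these with $\frac12(Jp)^TJe\le\|Jp\|^2/(2\theta)+\theta\|Je\|^2/8$ and $2p^Te=\|e\|^2-\|e_{k+1}\|^2+\|p\|^2$. The terms containing $J$ have a nonpositive sum, and we obtain
\[
D_{k+1}\le\big(1-\tfrac\theta2\big)D_k+\tfrac\lambda4\big(\|e\|^2-\|e_{k+1}\|^2\big)
+\lambda\big(z\|p\|-\|p\|^2\big)+\tfrac\lambda4z\|e\| .
\]
Multiply by $4/\lambda$, and use $z\|p\|-\|p\|^2\le z^2/4$, $1-\theta/2\le\bar\gamma$ and $\lambda_{k+1}=\bar\gamma\lambda$. This gives
\[
V_{k+1}^2\le V_k^2+z^2+zV_k\le(V_k+z)^2 .
\]
With \eqref{lam}, this proves the first part of \eqref{ind} at $k+1$. It also gives $\|p\|\le\|e\|+\|e_{k+1}\|\le4W$.

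\emph{The gradient follows $\lambda_k$.} By \eqref{stepeq}, $B_kp=-\theta\bar g-(\theta\zeta+\lambda p)$, and $\|\theta\zeta+\lambda p\|\le5\lambda W$. Apply \eqref{ball} with $w=B_kp$, noting that $\theta\le1-q^2$:
\begin{align*}
\|\nabla f(x_{k+1})\|
&\le\Big\|\bar g+\frac{w}{1-q^2}\Big\|+\frac{q\|w\|}{1-q^2}
\le\Big(1-\frac\theta{1+q}\Big)\|\bar g\|+\frac{5\lambda W}{1-q}\\
&\le\big(1-\tfrac\theta2+\tfrac\theta4\big)\Lambda\lambda=\Lambda\lambda_{k+1}.
\end{align*}
This completes the induction.

\emph{The cost.} Let $Z_k=2\Lambda\lambda_k/\epsilon=\bar\gamma^kZ_0$, where $Z_0=20K^2R/(\theta^3\epsilon)$. By \eqref{lam}, $Z_k>1$ for $k<\ke$, which proves the bound on $\ke$. The condition number of $A_k$ is at most $2K^2/\lambda_k=2Z_0/Z_k$. By the Chebyshev bound for the minimal residual method, the residual after $\ell$ steps is at most $2\exp(-\ell\sqrt{2Z_k/Z_0})\|g_k\|$. Since $\|g_k\|\le Z_k\epsilon$,
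\[
\ell_k\le1+\sqrt{Z_0/(2Z_k)}\,\log(2\bar\tau Z_k)\le8(2\bar\tau)^{1/4}\sqrt{Z_0}\;Z_k^{-1/4}.
\]
Finally, $\sum_{k<\ke}Z_k^{-1/4}\le1/(1-\bar\gamma^{1/4})$.
\end{proof}

The choice $\epsilon=\bar\tau K\delta$ is the discrepancy principle of \cite{BDR}, with $\|J_k\|$ replaced by its bound $K$.

\begin{corollary}
In Theorem \ref{local}, let $\delta>0$ and $\epsilon=\bar\tau K\delta$. The method stops after $O(\log(1/\delta))$ evaluations of $F$ and $O(\delta^{-1/2})$ products with $J$ and $J^T$, and
\[
f(x_{\ke})-f(\xd)\le4\bar\tau KR\,\delta/\theta .
\]
As $\delta\to0$, the distance from $x_{\ke}$ to the solution set of \eqref{problem} tends to zero.
\end{corollary}
\begin{proof}
The counts follow from Theorem \ref{local}. At $k=\ke$ we have $\|\nabla f(x_k)\|\le2\epsilon$, and \eqref{twosided} gives $D_k\le-\nabla f(x_k)^Te_k\le4\epsilon R/\theta$. The final iterates are bounded, so all their cluster points as $\delta\to0$ minimize $f$. This proves the last claim.
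\end{proof}

\begin{remark}
Linear problems satisfy Assumption \ref{ass2}, and Algorithm \ref{alg1} is already slow on them. Take $F(x)=\sqrt{2\epsilon}\,x$, $y^\delta=y=0$ and $x_0=1$, with $\epsilon\le1/2$ and $K=R=1$. Each step has length at most $4C_{\max}\epsilon^2$, and stopping requires $|x_k|\le1/2$. Hence $\ke\ge\epsilon^{-2}/(8C_{\max})$.
\end{remark}

\begin{remark}
The order $\sqrt{K^2R/\epsilon}$ cannot be improved by a Krylov method. This is classical \cite{Nem}, and we recall the argument. Let $0=t_0<\dots<t_{N+1}=K^2$ be the extremal points of the Chebyshev polynomial of degree $N+1$ on $[0,K^2]$. For polynomials $\pi$ of degree at most $N+1$, Lagrange interpolation gives $\pi'(0)=\sum_j\omega_j\pi(t_j)$, with $\omega_j$ of alternating sign. Inserting the Chebyshev polynomial gives $\omega:=\sum_j|\omega_j|=2(N+1)^2/K^2$.

Take $F(x)=B^{1/2}x$ with $B=\operatorname{diag}(t_j)$, zero data, and $x_0$ with squared entries $R^2|\omega_j|/\omega$. At any $x\in x_0+\mathcal K_N(B,g_0)$, we have $\nabla f(x)=\pi(B)x_0$ for such a $\pi$ with $\pi'(0)=1$. The Cauchy--Schwarz inequality then gives
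\[
\|\nabla f(x)\|\ge\frac R\omega=\frac{K^2R}{2(N+1)^2}.
\]
\end{remark}

\section{Conclusions}
The complexity theorem of \cite{BDR} extends to Jacobians of arbitrary rank once $L/\varsigma^2$ is replaced by $\kappa$, and the resulting bound is sharp. Starting from the largest radius allowed by the projected $q$-condition lowers the factor $\kappa$ to $\kappa^{1-3^{1-\ell}}$, which is the limit of the elliptical step. A damped spherical step removes this factor. Under the nonlinearity condition of \cite{BR,BDR}, it needs only logarithmically many iterations and an optimal number of Lanczos steps. The constants in Theorem \ref{local} have not been optimized, its error bound is not a monotonicity statement, and the new variants have not been tested numerically.

\end{document}
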